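# The Forward Search on a plateau: a random limit and n log n exits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forward Search fits a model to subsets of growing size. We study it in the location model with a consistent start and a symmetric unimodal error density that is constant on a central plateau of probability $\psi_*>0$. At a subset fraction $\psi<1$ beyond the initial fraction, the estimator has a probability limit if and only if $\psi\ge\psi_*$. For smaller $\psi$ it converges in distribution to a non-degenerate functional of Brownian motion, even when started at the true parameter. If the subsets stay inside the plateau between two fixed positive fractions, the number of times an observation leaves them is of exact order $n\log n$.

**Keywords:** Additive Brownian motion, Forward Search, inconsistency, interchanges, unimodality.

**JEL Classification:** C2

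## 1 Introduction

Johansen and Nielsen (2010), referred to as JN, analyse one iteration of the Forward Search and formulate some potential theorems for the whole algorithm. According to their Potential Theorem 3.1, a consistent start should give estimators with a probability limit. Their motivation is that neighbouring order statistics are only $\mathrm O_{\mathsf P}(n^{-1})$ apart. They also show by example that an observation can leave the subset, and suggest that this may be rare in large samples.

Positive results have since been obtained. Cerioli, Farcomeni and Riani (2014) prove strong consistency in the multivariate normal model. Johansen and Nielsen (2016) derive Gaussian limits for regressions with a symmetric unimodal density whose second derivative is negative at the mode. That condition makes the iteration a contraction.

We describe the algorithm when the density is unimodal but the contraction is lost, which happens when the density has a flat top. A global trimmed criterion cannot be expected to identify the location in that case. The Forward Search is a local method, however, and one might expect it to stay near a good starting value. We show that it does not, find its limit, and so obtain the exact range of validity of Potential Theorem 3.1 for the location estimator in this class. We also show that, inside the plateau, the average number of observations leaving the subset per step grows like $\log n$.

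Several ideas come from other fields. The order preservation used below is known as the no-passing rule for pinned elastic systems, see Middleton (1992). The limit is defined by barriers, as in Perron's method. Its uniqueness adapts the argument that only countably many members of an ordered family of geometric flows can be non-unique, see Ilmanen (1994). The lower bound on exits adds up deviations from linearity over scales, in the spirit of Jones (1990). It is related to the theorem of Dalang and Mountford (1996) that curves in level sets of the Brownian sheet are nowhere differentiable.

The model and algorithm are set out in §2. The limit of the estimator is given in §3 and the exits are counted in §4. Some remarks follow in §5, and the theorems are proved in the Appendix.

## 2 The algorithm

The observations are $y_i=\mu+\sigma\varepsilon_i$, $i=1,\dots,n$, with i.i.d. errors. There are no outliers.

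**Assumption A** *The error density $\mathsf f$ is symmetric, bounded and non-increasing on $[0,\infty)$, with $\mathsf f(0)=\mathsf f(0+)$.*

Let $u_*=\sup\{u\ge0:\mathsf f(u)=\mathsf f(0)\}$. The *plateau* is the interval $[\mu-\sigma u_*,\mu+\sigma u_*]$, which has probability $\psi_*=2u_*\mathsf f(0)$. Thus $\psi_*=0$ for normal errors and $\psi_*=1$ for uniform errors.

### 2.1 Description of the subsets

Let $S^{(m_0)}$ index the $m_0\ge1$ observations nearest to an initial estimator $\hat\mu$. For $m=m_0,\dots,n-1$ two operations are repeated.

1. Compute the average $\hat\mu^{(m)}$ of the observations indexed by $S^{(m)}$.
2. Let $S^{(m+1)}$ index the $m+1$ observations nearest to $\hat\mu^{(m)}$.

The outlier tests only decide where to stop, so we omit them.

**Assumption B** *It holds that $\hat\mu\xrightarrow{\mathsf P}\mu$ and $m_0/n\to\psi_0\in[0,1)$, where $\max(\psi_0,\psi_*)>0$.*

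Each subset consists of consecutive order statistics. We write these as $y_{(a_m+1)},\dots,y_{(b_m-1)}$, where $b_m=a_m+m+1$. Almost surely,

$$a_{m+1}=\#\{1\le i\le n-m-1:\ y_{(i)}+y_{(i+m+1)}<2\hat\mu^{(m)}\}.\tag{2.1}$$

Let $\bar y(i,j)$ be the average of $y_{(i+1)},\dots,y_{(j-1)}$ and put $\Delta(i,j)=2\bar y(i,j)-y_{(i)}-y_{(j)}$. Since $\bar y(i,i+m+1)$ increases with $i$, we get for $1\le i\le n-m-1$

$$a_m\ge i\ \text{ and }\ \Delta(i,i+m+1)>0\quad\Rightarrow\quad a_{m+1}\ge i,\tag{2.2}$$

$$a_m\le i\le a_{m+1}\quad\Rightarrow\quad\Delta(i,i+m+1)>0.\tag{2.3}$$

### 2.2 Comments on the recursion

**Comment 2.1** By (2.1), $a_{m+1}$ is a non-decreasing function of $a_m$. Two searches on the same data therefore never pass each other.

**Comment 2.2** Let $u_\psi$ be the $\psi$-quantile of $|\varepsilon_i|$. In Theorem 5.2 of JN, one iteration multiplies the previous estimation error by $2u_\psi\mathsf f(u_\psi)/\psi$. For $\psi<\psi_*$ this factor is one, and the denominator in their Corollary 5.3 vanishes. The quantity $\Delta$ is then pure noise of order $n^{-1/2}$. This amounts to $n^{1/2}$ spacings, while the subset grows by one spacing per step. It suggests that the subset slides quickly to a zero of the noise.

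## 3 The limit of the location estimator

### 3.1 The limit process

Let $W$ be a two-sided standard Brownian motion. For $x\in\mathbb R$ and $0<t<1$ define

$$D(x,t)=\frac2t\int_{x-t/2}^{x+t/2}W(u)\,du-W(x-t/2)-W(x+t/2),\qquad e(t)=\tfrac12\max(\psi_*-t,0).$$

Here $x$ and $t$ represent the centre and length of the subset on the probability scale, and $e(t)$ is its room for movement within the plateau. The subset is driven right and left, respectively, on the open sets

$$R=\{x<-e(t)\}\cup\{x<e(t),\,D(x,t)>0\},$$
$$L=\{x>e(t)\}\cup\{x>-e(t),\,D(x,t)<0\}.$$

Fix $0<\tau<\psi<1$ and $|x|\le e(\tau)$. Consider right-continuous functions $g$ on $[\tau,\psi]$ which have finitely many linear pieces and are continuous at $\psi$. We call $g$ a *lower barrier from $x$* if $g(\tau)<x$, all its jumps are downwards, and the closure of its graph $\{(g(t),t)\}$ lies in $R$. An *upper barrier from $x$* has $g(\tau)>x$, only upward jumps, and the closure of its graph in $L$. Put

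$$Z^-_{\tau,x}(\psi)=\sup_{g\text{ lower}}g(\psi),\qquad Z^+_{\tau,x}(\psi)=\inf_{g\text{ upper}}g(\psi).$$

Both lie in $[-e(\psi),e(\psi)]$, since $\mp(e+\gamma)$ are barriers for every $\gamma>0$. They are semicontinuous functions of $W$, and hence measurable.

**Theorem 3.1** *For each such $\tau,\psi,x$, the variables $Z^-_{\tau,x}(\psi)$ and $Z^+_{\tau,x}(\psi)$ almost surely have a common value $Z_{\tau,x}(\psi)$. As $\tau\downarrow0$, the variable $Z_{\tau,0}(\psi)$ converges in $L^1$ to a limit $Z_{0,0}(\psi)$.*

### 3.2 The asymptotic distribution

Write $Z(\psi)=Z_{\psi_0,0}(\psi)$.

**Theorem 3.2** *Suppose Assumptions A and B hold and $m/n\to\psi\in(\psi_0,1)$. Then*

$$\frac{\mathsf f(0)}{\sigma}(\hat\mu^{(m)}-\mu)\xrightarrow{\mathsf D}Z(\psi),$$

*jointly for finitely many values of $\psi$. If two searches on the same data satisfy Assumption B with the same $\psi_0$, their estimators $\hat\mu^{(m)}$ differ by $\mathrm o_{\mathsf P}(1)$.*

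**Theorem 3.3** *Let $\psi_0<\psi<1$. If $\psi\ge\psi_*$ then $Z(\psi)=0$. If $\psi<\psi_*$, the support of $Z(\psi)$ is the whole interval $[-e(\psi),e(\psi)]$. Its distribution then has atoms at the two end points and nowhere else.*

**Comment 3.1** When $\psi_*>0$, the theorems allow the start $\hat\mu=\mu$ with $m_0=1$. Even from there the subset can move to any part of the plateau, and no improvement of the initial estimator changes the limit.

### 3.3 Examples

The first consequence locates the boundary of Potential Theorem 3.1.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, $\hat\mu^{(m)}$ has a probability limit, constant or random, if and only if $\psi\ge\psi_*$. The limit is then $\mu$.*

**Proof of Corollary 3.1.** Sufficiency follows from Theorems 3.2 and 3.3. Conversely, any probability limit is shared by the search started at $\hat\mu=\mu$. That search is a symmetric function of the observations, so the limit is constant by the Hewitt–Savage law. For $\psi<\psi_*$ this contradicts Theorem 3.3. ■

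For uniform errors there is thus no probability limit at any $\psi\in(\psi_0,1)$. Smoothness does not help. For $\alpha>0$ consider, after rescaling to unit variance,

$$\mathsf f(u)\propto\exp[-\{\max(|u|-\alpha,0)\}^4].\tag{3.1}$$

This density is positive, log-concave and three times continuously differentiable, and it has all moments. It satisfies the density conditions in Assumption 3.1(i) of Johansen and Nielsen (2016), except for negative curvature at zero. Its plateau has probability $\psi_*=\alpha/\{\alpha+\Gamma(5/4)\}$, which can be arbitrarily close to one.

## 4 The number of exits

An *exit* occurs each time an observation in $S^{(m)}$ is absent from $S^{(m+1)}$. Fix $\psi_0<\psi_1<\psi_2<\psi_*$, let $m_1=\lfloor n\psi_1\rfloor$ and $m_2=\lfloor n\psi_2\rfloor$, and put

$$X_n=\sum_{m=m_1}^{m_2-1}\#(S^{(m)}\setminus S^{(m+1)}).$$

Let $\mathcal E_n$ be the event that, for all $m_1\le m\le m_2$, the two neighbours $y_{(a_m)}$ and $y_{(b_m)}$ of the subset exist and lie in the plateau.

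**Theorem 4.1** *There are universal constants $0<C_1<C_2$ such that, under Assumptions A and B,*

$$\mathsf P\Big[\mathcal E_n\cap\Big\{\frac{X_n}{(\psi_2-\psi_1)\,n\log n}\notin[C_1,C_2]\Big\}\Big]\to0.$$

*For uniform errors the upper bound holds with probability tending to one without restriction to $\mathcal E_n$.*

The event $\mathcal E_n$ is not negligible, as the next result shows.

**Corollary 4.1** *Suppose Assumptions A and B hold. If $0<\psi_0<\psi_*$, then $\liminf\mathsf P(\mathcal E_n)>0$. If $\psi_0=0$, the total number $X_n^{tot}$ of exits in the search satisfies*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathsf P(X_n^{tot}\ge\delta n\log n)=1.$$

**Proof of Corollary 4.1.** Let $\psi_0>0$ and $0<\eta<e(\psi_2)$. The path $W(u)=u^3$ gives $D(x,t)=-xt^2$. With positive probability, $W$ is so close to this path on $[-1/2,1/2]$ that the constants $\mp\eta$ are barriers on $[\psi_0,\psi_2]$. Lemma A.1 and Fatou's lemma give the first claim.

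If $\psi_0=0$, Lemma A.2 with $\eta=\psi_*/4$ gives $\liminf\mathsf P(\mathcal E_n)\ge1-4C\psi_2/\psi_*$. Apply Theorem 4.1 with $\psi_1=\psi_2/2$ and $\psi_2$ small. ■

**Comment 4.1** A nested search has no exits. If the subset moved in only one direction, it would have at most $n$. The logarithm reflects changes of direction on order $\log n$ different scales, so that the same observations leave and return many times.

## 5 Some final comments

### 5.1 Densities with a strict mode

Let $\mathsf f$ be the density (3.1) and let $\varphi$ be the standard normal density. Each density $(1-n^{-2})\mathsf f+n^{-2}\varphi$ is strictly unimodal with negative curvature at zero. The law of a sample of size $n$ from it is within total variation distance $1/n$ of the law under $\mathsf f$. Theorem 3.2 therefore holds along this sequence, and consistency cannot be uniform over strictly unimodal densities.

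### 5.2 Open questions

Theorem 4.1 counts exits. It does not determine the proportion of steps at which they occur. We have not studied the $n^{-1/2}$ fluctuations of the test statistic or the stopping time. An extension to multiple regression would need a replacement for Comment 2.1.

## A Proofs of main theorems

By equivariance we take $\mu=0$ and $\sigma=\mathsf f(0)$. The plateau is then $[-\psi_*/2,\psi_*/2]$, and the observations have density one there. Let $Q(u)$ be their $(u+1/2)$-quantile. The function $Q$ is odd. Its right derivative $Q'$ is non-decreasing on $[0,1/2)$ with $Q'(0+)=1$, equals one below $\psi_*/2$, and exceeds one above $\psi_*/2$.

Write $y_{(i)}=Q(U_i)$ with $U_i=\Gamma_i/\Gamma_{n+1}-1/2$, where the $\Gamma_i$ are partial sums of independent standard exponential spacings. Put $w_i=\Gamma_i-i$, and define $\bar w(i,j)$ and $\Delta_w(i,j)$ as in §2.1 with $w_i$ in place of $y_{(i)}$. Then

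$$\Delta(i,j)=\Delta_w(i,j)/\Gamma_{n+1}\quad\text{if }y_{(i)},y_{(j)}\text{ lie in the plateau.}\tag{A.1}$$

The position of the subset is measured by $x_m=(a_m+m/2)/n-1/2$. Symmetry, Assumption B and the Glivenko–Cantelli theorem give $x_{m_0}\xrightarrow{\mathsf P}0$.

### A.1 The limit theorems

By the theorems of Donsker and Skorokhod we may assume that, almost surely,

$$\max_{0\le i\le n}|n^{-1/2}w_i-W(i/n-1/2)+W(-1/2)|\to0,\qquad\Gamma_{n+1}/n\to1,\qquad x_{m_0}\to0.\tag{A.2}$$

The starting position of a second search can be included in this construction.

**Lemma A.1** *Assume (A.2) and let $g$ be a lower barrier from $x$ on $[\tau,\psi]$, extended by constants. Let $m'/n\to\tau$ and $m''/n\to\psi$. Any search obeying (2.1) with $x_{m'}\to x$ satisfies, for all large $n$,*

$$x_m\ge g(m/n)-1/n,\qquad m'\le m\le m''.$$

*The mirror statement holds for upper barriers.*

**Proof of Lemma A.1.** Choose $0<\gamma<\tau/2$, and if $\psi_*<1$ require also $2\gamma<1-\max(\psi,\psi_*)$. Replacing $g$ by the larger barrier $\max(g,-e-\gamma)$, we may assume $g\ge-e-\gamma$ on $[\tau,\psi]$.

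Put $k_m=\lfloor n\{g(m/n)+1/2\}-m/2\rfloor$. Then $k_{m+1}\le k_m+C$ for a constant $C$, and $a_{m'}\ge k_{m'}$ for large $n$. If the claim fails, then for infinitely many $n$ there is an $m$ with $a_m\ge k_m$ and $a_{m+1}<k_{m+1}$. Write $i=k_{m+1}\ge1$ and $j=i+m+1$. Along a subsequence,

$$\big((i+m/2)/n-1/2,\ m/n\big)\to(z,t)\in R,\qquad z\ge-e(t)-\gamma.$$

Since $z<e(t)$, we have $j\le n$ eventually. The order statistics with ranks between $i-C$ and $j$ are bounded, and $a_m\ge i-C$. Hence $\hat\mu^{(m)}\ge\bar y(i,j)-\mathrm O(n^{-1})$, and (2.1) gives

$$\Delta(i,j)\le\mathrm O(n^{-1}).\tag{A.3}$$

Suppose first that $z<-e(t)$. As $i\ge1$, this requires $\psi_*<1$. With $v=-z$, integration by parts gives

$$\Delta(i,j)\to\frac2t\int_0^{t/2}s\{Q'(v+s)-Q'(|v-s|)\}\,ds.$$

The integrand is non-negative. If the integral were zero, $Q'$ would be constant on the interval from $\max(v-t/2,0)$ to $v+t/2$. This interval starts at zero or below $\psi_*/2$, and it ends above $\psi_*/2$, so that is impossible. The limit is therefore positive, contradicting (A.3).

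Otherwise $-e(t)\le z<e(t)$ and $D(z,t)>0$. Write $y_{(l)}=U_l+r_l$. For $i\le l\le j$ the remainders $r_l$ are non-positive and non-decreasing. All but $\mathrm o(n)$ of them vanish, including $r_j$. Their contribution to $\Delta(i,j)$ is thus at least $\{1-\mathrm o(1)\}|r_i|\ge0$. Hence

$$n^{1/2}\Delta(i,j)\ge n^{1/2}\Delta_w(i,j)/\Gamma_{n+1}\to D(z,t)>0,$$

which again contradicts (A.3). ■

The next lemma controls a search that starts with a small subset.

**Lemma A.2** *There is a universal constant $C$ with the following property. Suppose Assumption B holds with $\psi_0=0$, and let $0<\eta<\psi_*/2$ and $0<\tau<1$. With probability at least $1-C\tau/\eta-\mathrm o(1)$,*

$$\min(a_m,\,n+1-b_m)\ge(1/2-\eta)n\qquad\text{for all }m_0\le m\le\tau n.$$

*In particular, $|x_m|\le\eta$ for these $m$.*

**Proof of Lemma A.2.** Extend the spacings to a two-sided i.i.d. sequence. Call $k$ an $M$-*wall* if $\Delta_w(k,k+m+1)>0$ for all $M\le m<2M$. This event depends only on the spacings numbered $k+1,\dots,k+2M$.

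The event has positive probability for each $M$, as is seen by making the first spacing large. By Donsker's theorem, the lower limit of its probability as $M\to\infty$ is at least $\mathsf P\{D(t/2,t)>0,\ 1/4\le t\le1/2\}$. This is positive, since the inequalities hold when $W$ is near $-u^2$. So the probability of an $M$-wall is at least a universal $p>0$.

Put $k_{-1}=\lceil n(1-\eta)/2\rceil$ and $J=\lfloor\log_2(\tau n)\rfloor$. For $j=0,\dots,J$, let $k_j$ be the first $2^j$-wall among $k_{j-1}-2^{j+1}i$, $i=1,2,\dots$. Each trial uses new spacings, so

$$\mathsf E(k_{-1}-k_J)\le\sum_{j=0}^J2^{j+1}/p\le4\tau n/p.$$

By Markov's inequality, $k_J\ge(1/2-\eta)n$ except with probability at most $8\tau/(p\eta)$.

With probability tending to one, $a_{m_0}\ge k_{-1}$ and the order statistics with ranks from $(1/2-\eta)n$ to $k_{-1}$ lie in the plateau. On these events, (2.2), (A.1) and induction give $a_m\ge k_j$ whenever $m\ge m_0$ and $2^j\le m\le2^{j+1}$. The upper end of the subset is treated by symmetry. ■

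**Proof of Theorems 3.1 and 3.2.** *Step 1: comparison of barriers.* Fix $\tau,\psi,x$. Lemma A.1, applied to a search started at size $\lfloor n\tau\rfloor$ and position $x+\mathrm o(1)$, gives

$$Z^-_{\tau,x}(\psi)\le\liminf x_m\le\limsup x_m\le Z^+_{\tau,x}(\psi)\qquad\text{when }m/n\to\psi.\tag{A.4}$$

For the reverse inequality, replace $W(u)$ by $W(u)-hu^2$. This changes $D$ into $D_h=D+ht^2/3$. Denote the resulting sets and variables by $R_h,L_h,Z_h^\pm$. We claim that, for every continuous path,

$$Z_h^+\le Z_{h'}^-\qquad\text{whenever }h<h'.\tag{A.5}$$

Let $G=(D_h+D_{h'})/2$. The rectangle $[-1/2,1/2]\times[\tau,\psi]$ is covered by its compact subsets

$$A^+=\{z\le-e(t)\}\cup\{z\le e(t),\,G(z,t)\ge0\},$$
$$A^-=\{z\ge e(t)\}\cup\{z\ge-e(t),\,G(z,t)\le0\}.$$

For all small $\eta>0$, uniform continuity gives $A^+-(\eta,0)\subset R_{h'}$ and $A^-+(\eta,0)\subset L_h$. By compactness there is a $\delta>0$ such that these inclusions survive a change of the time coordinate by at most $\delta$.

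Take a partition $\tau=t_0<\dots<t_K=\psi$ with mesh at most $\delta$, and put $p_0=x$. If $(p_k,t_k)\in A^+$, let $p_{k+1}$ be the smallest $z\ge p_k$ with $(z,t_k)\in A^-$. Otherwise let it be the largest $z\le p_k$ with $(z,t_k)\in A^+$. At time $t_k$, a move to the right stays in $A^+$, a move to the left stays in $A^-$, and the end point belongs to both sets.

On $[t_k,t_{k+1})$, let $g^-$ run linearly from $\min(p_k,p_{k+1})-\eta$ to $p_{k+1}-\eta$. Let $g^+$ run linearly from $\max(p_k,p_{k+1})+\eta$ to $p_{k+1}+\eta$. Extend both continuously to $\psi$. Then $g^-$ is a lower barrier for $h'$ and $g^+$ is an upper barrier for $h$. Hence $Z_h^+\le p_K+\eta\le Z^-_{h'}+2\eta$, and (A.5) follows.

*Step 2: uniqueness.* The function $h\mapsto Z_h^-$ is non-decreasing, so it has at most countably many discontinuities. At every other $h$, (A.5) gives $Z_h^+\le Z_h^-$. By Fubini's theorem there is a fixed $h$ for which this holds almost surely.

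By the Cameron–Martin theorem, $W(u)-hu^2$ and $W(u)$ have equivalent laws on $[-1/2,1/2]$. The inequality therefore holds almost surely at $h=0$. With (A.4), this proves the first part of Theorem 3.1. It also shows that $x_m\to Z(\psi)$ almost surely when $\psi_0>0$.

*Step 3: small initial subsets.* If $\psi_*=0$, all the variables $Z$ vanish and the second part of Theorem 3.1 is trivial. So let $\psi_*>0$ and consider a search with $\psi_0=0$. Take $\tau<\psi$ so small that $\eta=\tau^{1/2}<e(\tau)$.

If $g$ is a lower barrier from $x+\eta$ for $W$, then $g-\eta$ is a lower barrier from $x$ for $W(\cdot+\eta)$. This follows directly from the definition of $R$. The shift preserves the law of $D$, so taking $x=0$ and $x=-\eta$ gives

$$\mathsf E\{Z_{\tau,\eta}(\psi)-Z_{\tau,-\eta}(\psi)\}\le2\eta.$$

Start two auxiliary searches at size $\lfloor n\tau\rfloor$ and positions $\pm\eta$, rounded outwards. By Lemma A.2 and Comment 2.1, they enclose the given search from then on, except with probability $C\tau/\eta+\mathrm o(1)$. Their limits $Z_{\tau,\pm\eta}(\psi)$ enclose $Z_{\tau,0}(\psi)$. All positions lie in $[-1/2,1/2]$, so

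$$\limsup_{n\to\infty}\mathsf E|x_m-Z_{\tau,0}(\psi)|\le2\eta+C\tau/\eta=(2+C)\tau^{1/2}.$$

Hence $Z_{\tau,0}(\psi)$ is Cauchy in $L^1$ as $\tau\downarrow0$, and $x_m$ converges in $L^1$ to its limit.

*Step 4: the estimator.* In every case $x_m\xrightarrow{\mathsf P}Z(\psi)$ under (A.2). Therefore

$$\hat\mu^{(m)}\xrightarrow{\mathsf P}\frac1\psi\int_{Z(\psi)-\psi/2}^{Z(\psi)+\psi/2}Q(u)\,du=Z(\psi).$$

The equality holds because either the range of integration lies in the plateau, or $Z(\psi)=0$ and $Q$ is odd. The convergence is in probability, and the limit is determined by $W$ and $\psi_0$. This gives the joint convergence and the statement about two searches. ■

**Proof of Theorem 3.3.** The first claim follows from $|Z(\psi)|\le e(\psi)$. Let $\psi<\psi_*$. We show that, almost surely,

$$(Z(\psi),\psi)\notin R\cup L.\tag{A.6}$$

Suppose that $\psi_0>0$ and that an open disc around this point lies in $R$. Some lower barrier ends in the disc. Its final part can be replaced by a segment within the disc that ends to the right of $Z(\psi)$, which is a contradiction. The same argument applies to $L$. Since the complement of $R\cup L$ is closed, (A.6) extends to $\psi_0=0$.

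For fixed $|x|<e(\psi)$, it follows that $\mathsf P\{Z(\psi)=x\}\le\mathsf P\{D(x,\psi)=0\}=0$.

Next, the path $W(u)=(u-z)^3+z^3$ gives $D(x,\psi)=\psi^2(z-x)$. Every uniform neighbourhood of this path on $[-1/2,1/2]$ has positive probability. If $|z|<e(\psi)$, then on a small enough neighbourhood (A.6) forces $Z(\psi)$ as close to $z$ as we wish. If $z>e(\psi)$ it forces $Z(\psi)=e(\psi)$, and similarly at the other end. ■

### A.2 The number of exits

Put $c_m=a_m+b_m$. The observation nearest to $\hat\mu^{(m)}$ lies in both $S^{(m)}$ and $S^{(m+1)}$, so the two subsets overlap. It follows that

$$\#(S^{(m)}\setminus S^{(m+1)})=\tfrac12(|c_{m+1}-c_m|-1)\le|b_{m+1}-b_m|,\tag{A.7}$$

and also that $|c_{m+1}-c_m|=|a_{m+1}-a_m|+|b_{m+1}-b_m|$.

**Proof of the upper bound in Theorem 4.1.** We work on $\mathcal E_n$, where (A.1) applies to all ranks used below. For uniform errors it applies without this restriction.

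*Step 1: block maxima.* Put $H=\log\log n$, $\delta=(\log n)^{-1/2}$ and $\theta=4Hn^{1/2}/m_1$. With probability tending to one, $\max_{i\le n}|w_i|\le Hn^{1/2}$.

For a power of two $T\le\delta n$, let $M_k$ be the maximum of $w$ over the block $\{kT+1,\dots,(k+1)T\}$. Consider the event that nine consecutive blocks satisfy

$$|M_{k+1}-M_k|\le2\theta T\quad\text{for all eight adjacent pairs.}\tag{A.8}$$

Condition on the spacings in the first, third, ..., ninth of these blocks. Each of the four differences between their successive maxima is then a constant plus the increment of $w$ over the intervening block. These four increments are independent centred gamma variables with densities bounded by $T^{-1/2}$. So (A.8) has probability at most $(8\theta T^{1/2})^4$.

Summing over at most $n/T$ positions, and then over $T$, gives $\mathrm O(H^4\delta)=\mathrm o(1)$. We may thus assume that (A.8) never occurs within $\{1,\dots,n\}$.

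*Step 2: triple crossings.* We claim that within $T$ consecutive steps of $[m_1,m_2]$, the sequence $b_m$ cannot cross an integer interval $[x,x+h]$ with $h\ge12T$ three times in alternating directions.

Suppose it does, and fix an integer $j\in[x+T+1,x+h-T]$. Choose one upward and one downward crossing. The upward crossing contains a step $m$ with $b_m\le j<b_{m+1}$, so that $i=j-m-1$ satisfies $a_m\le i\le a_{m+1}$. By the choice of $j$, the downward crossing starts with $a\ge i$ and ends with $a<i$. It therefore contains a step $m^*$ with $a_{m^*}\ge i>a_{m^*+1}$.

Put $j^*=i+m^*+1=j+m^*-m$. Then $i\ge1$, $j^*\le n$ and $0<|j^*-j|<T$. By (2.2), (2.3) and (A.1), we have $\Delta_w(i,j)>0\ge\Delta_w(i,j^*)$. Subtraction eliminates $w_i$ and gives

$$w_{j^*}\ge w_j+2\{\bar w(i,j^*)-\bar w(i,j)\}\ge w_j-\theta|j^*-j|.\tag{A.9}$$

The last inequality holds because adding a term to an average of at least $m_1$ terms changes it by at most $2Hn^{1/2}/m_1$.

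With three alternating crossings, the downward one can be chosen either before or after the upward one. So for every such $j$, (A.9) holds for some $j^*>j$ and also for some $j^*<j$.

The range of $j$ contains nine consecutive blocks. Start at the maximizer in one of them, and iterate (A.9) in one direction until the adjacent block is reached. That block cannot be skipped, and the total distance is less than $2T$. Its maximum is therefore at least the starting maximum minus $2\theta T$. Using both directions gives (A.8), a contradiction.

*Step 3: summation over scales.* For a time interval $J=[m',m'']$ let

$$\Lambda(J)=2(\max_Jb-\min_Jb)-|b_{m''}-b_{m'}|=\int\nu_J(z)\,dz.$$

Here $\nu_J(z)$ is 1 for $z$ between $b_{m'}$ and $b_{m''}$, is 2 elsewhere between the minimum and the maximum, and is 0 otherwise.

Split an interval $J$ of $T$ steps into halves $J_1,J_2$. For non-integer $z$, the difference $\nu_{J_1}+\nu_{J_2}-\nu_J$ equals 2 if $\nu_{J_1}+\nu_{J_2}\ge3$, and equals 0 otherwise. The values of $b$ at the three end points, together with the extremes over each half, cut the range into at most six intervals. Both $\nu_{J_1}$ and $\nu_{J_2}$ are constant on each of them. An interval on which their sum is at least 3 is crossed three times in alternating directions, so it has length less than $12T$. Hence

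$$\Lambda(J_1)+\Lambda(J_2)\le\Lambda(J)+144\,T.$$

For a single step, $\Lambda=|b_{m+1}-b_m|$. Let $T^*$ be the largest power of two not exceeding $\delta n$. Repeated halving bounds the variation of $b$ over $T^*$ steps by $2(n+1)+144\,T^*\log_2n$. Cover $[m_1,m_2]$ by at most $(m_2-m_1)/T^*+1$ such subintervals. Then (A.7) gives

$$X_n\le144(m_2-m_1)\log_2n+\mathrm o(n\log n).\qquad■$$

The lower bound uses the fact that a sum of two independent Brownian motions is seldom nearly constant along a line. Let $B_1,B_2$ be independent two-sided standard Brownian motions and let $0<\epsilon\le1/2$. Call an integer $q$ $\epsilon$-*aligned* if there are real numbers $u,v$ and $u_j,v_j$, $j=1,\dots,6$, such that

$$2^q\le\max(|u|,|v|)\le2^{q+1},\qquad|u_j-ju|\le\epsilon2^q,\qquad|v_j-jv|\le\epsilon2^q,$$

and the six numbers $B_1(u_j)+B_2(v_j)$ differ by at most $\epsilon2^{q/2}$.

**Lemma A.3** *There is a universal $\epsilon\in(0,1/2]$ such that, for all $N$, the probability that more than $N/50$ of the integers $1,\dots,N$ are $\epsilon$-aligned is at most $3\exp(-3N)$.*

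**Proof of Lemma A.3.** By scaling, the probability $p(\epsilon)$ that $q$ is $\epsilon$-aligned does not depend on $q$. We first show that $p(\epsilon)\to0$ as $\epsilon\to0$, taking $q=0$.

Suppose both paths are Hölder continuous on $[-13,13]$ with exponent $0.45$ and constant $H$. Take an $\epsilon$-net of $\{1\le\max(|u|,|v|)\le2\}$ with $\mathrm O(\epsilon^{-2})$ points. Alignment implies that, at some net point, all five successive differences of $B_1(ju)+B_2(jv)$ are $\mathrm O(\epsilon^{0.45})$. These differences are independent normal variables with variance at least one. For fixed $H$ the probability is thus $\mathrm O(\epsilon^{-2+2.25})$. Letting $\epsilon\to0$ and then $H\to\infty$ gives $p(\epsilon)\to0$.

We shall use the following union bound. Suppose $N$ events each have probability at most $p$, and are independent within each residue class of indices modulo $d$. Then

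$$\mathsf P(\text{at least }N/150\text{ of them occur})\le2^Np^{N/(150d)}.\tag{A.10}$$

Let $\eta=2^{-r}$, where the integer $r$ is so large that $3\eta^{1/4}\le1/2$, and let $\epsilon\le\eta/2$. Every $\epsilon$-aligned $q$ has at least one of three properties.

1. It is $\epsilon$-aligned with $\min(|u|,|v|)\ge\eta2^q$.
2. For $i=1$ or $i=2$, $\max_{|s|\le8\eta2^q}|B_i(s)|>\eta^{1/4}2^{q/2}$.
3. It is $3\eta^{1/4}$-aligned, with either $u$ and all $u_j$, or $v$ and all $v_j$, equal to zero.

Indeed, if property 1 fails then, say, $|v|<\eta2^q$, so $|v_j|\le7\eta2^q$. If property 2 also fails, replacing $v$ and the $v_j$ by zero gives property 3.

For property 2, let $2^{k/2}\xi_k$ be the largest oscillation of $B_1$ or $B_2$ on either of the intervals $\pm[2^{k-1},2^k]$. The $\xi_k$, $k\in\mathbb Z$, are i.i.d. and have all exponential moments. The indicator of property 2 is at most $3\eta^{1/4}\sum_{l\ge0}2^{-l/2}\xi_{q-r+3-l}$. So the number of $q\in\{1,\dots,N\}$ with this property is at most $3\eta^{1/4}\sum_k\lambda_k\xi_k$, where $0\le\lambda_k\le4$ and $\sum_k\lambda_k\le4N$. By the Markov and Jensen inequalities, this number reaches $N/150$ with probability at most

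$$\{\mathsf E\exp(4\xi_0)\,\exp(-\eta^{-1/4}/450)\}^N.$$

Property 3 depends only on increments within $\pm[2^{q-1},13\cdot2^q]$. So (A.10) applies with $d=5$ and $p=p(3\eta^{1/4})$. Fix $r$ so large that the bounds for properties 2 and 3 are both at most $\exp(-3N)$.

Property 1 depends only on increments within $\pm[\eta2^{q-1},13\cdot2^q]$. So (A.10) applies with $d=r+5$ and $p=p(\epsilon)$. For small $\epsilon$ this bound is also at most $\exp(-3N)$. ■

**Proof of the lower bound in Theorem 4.1.** *Step 1: preparation.* By Komlós, Major and Tusnády (1976), partial sums of i.i.d. variables with mean zero, variance one and a moment generating function finite near zero can be coupled to a Brownian motion with error $\mathrm O(\log n)$ up to time $n$, almost surely. So there is a Brownian motion $B$, which we extend to the whole line, such that with probability tending to one

$$\max_{i\le n}|w_i-B(i)|\le\log^2n,\qquad\max_{i\le n}|w_i|\le n^{1/2}\log n,\qquad\max_{i\le n}(\Gamma_i-\Gamma_{i-1})\le2\log n.\tag{A.11}$$

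Let $N=\lfloor\log_2n^{1/2}\rfloor$. For integers $1\le a<b\le n$ with $b-a>m_1$, the processes $B(a+s)-B(a)$ and $B(b+s)-B(b)$ are independent on $|s|\le13n^{1/2}$ when $n$ is large. Since $n^2\exp(-3N)\to0$, Lemma A.3 shows that with probability tending to one

$$\text{every such pair }(a,b)\text{ has at most }(\log n)/69\text{ integers }q\in[1,N]\text{ that are }\epsilon\text{-aligned.}\tag{A.12}$$

The rest of the proof is deterministic. Assume $\mathcal E_n$, (A.11) and (A.12), and put $V=\sum_{m=m_1}^{m_2-1}|c_{m+1}-c_m|$. By (A.7), it suffices to bound $V$ below by a universal multiple of $(m_2-m_1)\log n$. We may therefore assume $V\le n\log n$.

With $a'=a_{m+1}$ and $b'=b_{m+1}$, (2.1) gives $y_{(a')}+y_{(b'-1)}<2\hat\mu^{(m)}\le y_{(a'+1)}+y_{(b')}$. The bound on the spacings then implies

$$|\Delta_w(a_m,b_m)|\le2(|c_{m+1}-c_m|+1)\log n,\qquad m_1\le m<m_2.\tag{A.13}$$

*Step 2: deviations from linearity.* Redefine $c_m$ outside $[m_1,m_2]$ as its value at the nearer end point. For all integers $m$ put

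$$s_k(m)=\frac{c_{m+6^k}-c_m}{6^k},\qquad\rho_k(m)=\max_{0\le j\le5}\frac{|s_k(m+j6^k)-s_{k+1}(m)|}{1+|s_{k+1}(m)|}.$$

We use the indices $\mathcal K=\{k:n^{1/4}\le6^k\le n^{1/3}\}$. For large $n$ there are at least $(\log n)/22$ of them.

The function $\phi(s)=|s|-\log(1+|s|)$ satisfies $0\le\phi(s)\le|s|$ and $\phi''(s)=(1+|s|)^{-2}$. Since $\phi''(s+u)\ge(1+|s|+|u|)^{-2}$, Taylor's formula gives

$$\phi(s')-\phi(s)-\phi'(s)(s'-s)\ge\phi\Big(\frac{|s'-s|}{1+|s|}\Big).$$

Put $\Phi_k=\sum_m\phi\{s_k(m)\}$, so that $0\le\Phi_k\le V$. The slope $s_{k+1}(m)$ is the average of the six slopes $s_k(m+j6^k)$. The linear terms therefore cancel on averaging, and $\Phi_k-\Phi_{k+1}\ge\frac16\sum_m\phi\{\rho_k(m)\}$. Summing over $k$ gives

$$\sum_m\Sigma(m)\le6V,\qquad\text{where }\Sigma(m)=\sum_{k\in\mathcal K}\phi\{\rho_k(m)\}.\tag{A.14}$$

*Step 3: choice of a time.* Consider the times $m\in[m_1,m_2-7n^{1/3}]$ with the following two properties.

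(a) The step of $c$ at each time $m+j6^k$, for $1\le j\le6$ and $k\in\mathcal K$, has size at most $n^{1/10}$.

(b) The variation of $c$ over $[m,m+6n^{1/3}]$ is at most $n^{1/2}$.

Since $V\le n\log n$, property (a) excludes $\mathrm O(n^{9/10}\log^2n)$ times and property (b) excludes $\mathrm O(n^{5/6}\log n)$ times. At least $(m_2-m_1)/2$ times remain. By (A.14), one of them satisfies

$$\Sigma(m)\le12V/(m_2-m_1).\tag{A.15}$$

Fix this $m$ and drop it from the notation for $s_k$, $\rho_k$ and $\Sigma$.

*Step 4: straight pieces give aligned integers.* Call $k\in\mathcal K$ *straight* if $\rho_k\le\epsilon/12$. All but at most $\Sigma/\phi(\epsilon/12)$ of the indices are straight. Put $\ell_k=6^k(1+|s_k|)$. For a straight $k$ let

$$u=6^k(s_{k+1}-1)/2,\quad v=6^k(s_{k+1}+1)/2,\quad u_j=a_{m+j6^k}-a_m,\quad v_j=b_{m+j6^k}-b_m.$$

Then $\max(|u|,|v|)=\ell_{k+1}/12$. Define $q=q(k)$ by $2^q\le\ell_{k+1}/12<2^{q+1}$. By (b), $n^{1/4}/4\le2^q\le n^{1/2}$. The definition of $\rho_k$ gives

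$$|u_j-ju|=|v_j-jv|\le\rho_k\ell_{k+1}/2\le\epsilon2^q.$$

At the six times $m+j6^k$, property (a) and (A.13) give $w_a+w_b=2\bar w(a,b)+\mathrm O(n^{1/10}\log n)$. By (b) and (A.11), the six averages $\bar w(a,b)$ differ by $\mathrm O(\log n)$. Hence the six values $B(a_m+u_j)+B(b_m+v_j)$ differ by $\mathrm O(n^{1/10}\log n)$. For large $n$ this is below $\epsilon n^{1/8}/2\le\epsilon2^{q/2}$. Thus $q(k)$ is $\epsilon$-aligned for the pair $(a_m,b_m)$.

*Step 5: repetitions.* Different straight indices may give the same $q$. To count these cases, note that $\ell_k/\ell_{k+1}\le(1+\rho_k)/6$, and that $\log\{(1+\rho)/6\}\le\phi(\rho)$ for $\rho\ge0$. As $k$ decreases through $\mathcal K$, the total upward variation of $\log\ell_k$ is therefore at most $\Sigma$.

Suppose $k'>k$ are successive straight indices among those giving a particular $q$. Then $\ell_{k'}\le\ell_{k'+1}/4<6\cdot2^q$, while $\ell_{k+1}\ge12\cdot2^q$. Each repetition thus requires a separate upcrossing of $(6\cdot2^q,12\cdot2^q)$. These intervals are disjoint for different $q$ and have logarithmic length $\log2$. So there are at most $\Sigma/\log2$ repetitions.

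Counting the distinct values of $q(k)$ and using (A.12), we get

$$\frac{\log n}{22}-\frac{\Sigma}{\phi(\epsilon/12)}-\frac{\Sigma}{\log2}\le\frac{\log n}{69}.$$

Hence $\Sigma$ is at least a universal positive multiple of $\log n$. By (A.15), this is the required bound on $V$. ■
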